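# Hard to Impersonate in a Relativized World Where Every Circuit Is Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bob identifies himself by answering challenges with a secret key, while Eve listens. Naor and Rothblum showed that if one-way functions do not exist and the interaction is efficiently generated, then an efficient Eve soon learns to answer in his place. We ask whether this remains true when the challenges come from a party that sees only the public transcript, but is too slow for Eve to simulate.

If the challenger consults the transcript a constant number of times, at announced rounds, then efficient impersonation is always possible exactly when auxiliary-input one-way functions do not exist. Our main result is that no relativizing argument goes beyond a constant, even from a much stronger assumption. We construct an oracle relative to which all polynomial-size circuits are PAC learnable, for every target and every distribution. Yet an efficient Bob with a uniformly random key defeats every uniform polynomial-time Eve, for infinitely many key lengths. The number of times his challenger consults the transcript can grow arbitrarily slowly. The same oracle separates PAC learning from mistake-bound learning for the class of all circuits.

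## 1 Introduction

Imagine an understudy who watches an actor take questions from an audience, hoping to stand in for him one evening. The audience knows nothing about the actor that the understudy does not. It may, however, think much harder than she can about what to ask next. Can good questions alone make the actor impossible to imitate?

Naor and Rothblum [16] formalized imitation as learning *adaptively changing distributions* (ACDs). They proved that an unbounded Eve can approximate Bob's next message after a number of rounds linear in his key length. They also proved that Eve can be made efficient unless there are functions that are one-way for infinitely many input lengths.

They remark that their results persist when the public state changes between Bob's activations, for instance because challenges are added to it [16, Section 1.2]. For an unbounded Eve the source of these challenges is immaterial. For an efficient Eve the argument needs an efficient source, since the function she inverts runs the entire interaction.

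We determine how far relativizing arguments can remove this requirement. There is reason to hope that it can be removed altogether. Given the transcript, Bob's coins are uniform among those that explain his replies, whatever rule selected the challenges. So the distribution that Eve wants to sample does not depend on the challenger. We show that the difficulty of sampling it nevertheless can.

### 1.1 The Model

**Definition 1.1** (ACD with challenges). A generation algorithm, on input $1^n$, gives Bob a key $k\in\{0,1\}^n$ and may publish a string. In round $t$, Bob receives a public challenge of length at most a fixed polynomial in $n$. He tosses coins, updates his secret state and publishes a reply. Bob is *efficient* if generation and $t$ rounds take time $\mathrm{poly}(n,t)$.

**Definition 1.2** (Public challenger). A public challenger is an arbitrary function from the transcript so far to the next challenge. It is *$d$-adaptive* if it divides the rounds into at most $d+1$ consecutive batches, where the length and challenges of each batch are determined by the transcript preceding that batch. The start of each batch is announced.

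**Definition 1.3** (Learning). Eve watches the interaction. In a round of her choice, after seeing the challenge, she outputs a sampling circuit. She *$(\varepsilon,\delta)$-learns* Bob if, with probability at least $1-\delta$, its output distribution is within statistical distance $\varepsilon$ of the distribution of Bob's reply given $k$ and the transcript.

### 1.2 Our Results

**Constant adaptivity.** Fix a constant $d$. Theorem 3.1 shows that every efficient Bob can be efficiently learned against all $d$-adaptive public challengers if and only if auxiliary-input one-way functions do not exist. Eve then needs $O(n/(\varepsilon^2\delta))$ rounds and no description of the challenger. This theorem uses known techniques, and it relativizes.

**Unbounded adaptivity.** Our main result is Theorem 4.1. For every unbounded nondecreasing function $\alpha$, it gives an oracle relative to which the following hold together.

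- All polynomial-size circuits are PAC learnable in polynomial time, for every target and every distribution. In particular there are no one-way functions, even with auxiliary input.
- There is an efficient, deterministic, stateless Bob with a uniform key, and an $\alpha(n)$-adaptive public challenger. For infinitely many $n$, every uniform polynomial-time Eve predicts his reply with only negligible probability.

The challenger takes time $n^{\alpha(n)}$ per round. Neither of its resources can be reduced further. With constant adaptivity Eve wins by Theorem 3.1, and against a fixed polynomial-time challenger she wins by [16].

**PAC versus online learning.** Relative to the same oracle, polynomial-size circuits have no polynomial-time learner with a polynomial mistake bound (Corollary 4.1).

### 1.3 A Discussion of the Model

Our challenger is given no secret. Eve has its code, all of its inputs and the same oracle. Bob's key is drawn uniformly, so the hardness also does not come from an unfavourable choice of key.

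As in [16, Definition 4.1], hardness means that each uniform Eve fails for infinitely many lengths. We do not claim security against advice that depends on the oracle. Theorem 4.1 limits relativizing proofs, which include those of [16]. It does not decide the unrelativized question.

### 1.4 Related Work

**Learning without one-way functions.** Hirahara and Nanashima [10] improved the sample complexity of [16] and removed the need to know Bob's algorithm. They later obtained worst-case learning of ACDs when NP is easy on average [11]. Qian and Zhandry [18] treated quantum parties. The efficient learners in these works concern efficiently generated interactions. We use the same idea of stopping at a random round.

Placing one inverter inside the next function to be inverted already occurs in [16]. Recent work on weak zero knowledge uses this recursion and meets a similar restriction to constantly many rounds [4, 5].

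**Oracle separations.** Xiao [20] gave an oracle relative to which auxiliary-input one-way functions do not exist but PAC learning is hard. We need hardness to survive when PAC learning is easy as well. Helper oracles whose power grows with the query length were used by Impagliazzo [12] and by Hirahara and Nanashima [9]. We follow that pattern, and use a compression argument in the style of Gennaro and Trevisan [6].

**Mistake bounds.** Assuming one-way functions, Blum [2] constructed a class that is PAC learnable but not learnable with a polynomial mistake bound. We borrow his idea that later examples should disclose earlier labels. His assumption makes general circuits hard to PAC learn, so it cannot give Corollary 4.1. We know of no earlier separation for the class of all circuits.

## 2 Definitions and Notation

We write $\Delta$ for statistical distance and PPT for uniform probabilistic polynomial time. The *size* of a circuit is the length of its description. Thus an oracle circuit of size less than $s$ has fewer than $s$ inputs and makes fewer than $s$ queries, each shorter than $s$. We describe an oracle as a collection of *gates* that return strings. Formally, a query also names the bit of the answer that it wants.

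*Circuits are PAC learnable* [19] if some PPT algorithm does the following. It receives a size bound, $1/\varepsilon$ and $1/\delta$ in unary, and examples from any distribution labelled by any Boolean circuit of that size. With probability at least $1-\delta$ it outputs a circuit with error at most $\varepsilon$. Relative to an oracle, the target, learner and hypothesis may all make queries.

*Auxiliary-input one-way functions do not exist* [17] if, for every polynomial-time family $f_z$, some PPT algorithm inverts $f_z$ on a random input with inverse-polynomial probability, for every sufficiently long $z$. We use two standard facts, both of which relativize.

**Fact 2.1** ([21, 13, 17]). If auxiliary-input one-way functions do not exist, there is a PPT algorithm $\mathrm{Inv}$ such that for every circuit $C$, every $\gamma>0$ and uniform $\rho$,
$$\Delta\Big((\rho,C(\rho)),\ \big(\mathrm{Inv}(C,C(\rho),1^{\lceil 1/\gamma\rceil}),C(\rho)\big)\Big)\le\gamma .$$

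**Fact 2.2** ([8, 7]; see [1]). For every polynomial-time family $f_z$ there is a polynomial-time keyed family $h_{z,k}$ with the following property. A PPT algorithm that distinguishes $h_{z,k}$ from a random function with inverse-polynomial advantage, for every sufficiently long $z$, yields an inverter for $f_z$ as above. In particular, if circuits are PAC learnable, then auxiliary-input one-way functions do not exist.

## 3 Impersonation under Constant Adaptivity

**Theorem 3.1.** *For every constant $d\ge0$, the following are equivalent.*

1. *Auxiliary-input one-way functions do not exist.*
2. *For every efficient Bob and inverse polynomials $\varepsilon,\delta$, there is a PPT Eve that, for all large $n$, $(\varepsilon,\delta)$-learns Bob in $O(n/(\varepsilon^2\delta))$ rounds against every $d$-adaptive public challenger.*

*Proof.* Assume (2). Let Bob answer the challenge $(z,t)$ with $h_{z,k}(t)$. The challenger that sends $(z,1),(z,2),\ldots$ is $0$-adaptive. Eve therefore predicts a fresh value of $h_{z,k}$ for every long $z$, and Fact 2.2 gives (1).

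Assume (1). Let $L=\lceil 8n/(\varepsilon^2\delta)\rceil$, and let Eve choose her round $t$ uniformly in $[L]$. Let $Y$ be the distribution of the reply in round $t$ given the transcript, and $Y^k$ its distribution given also the key. By the chain rule, the conditional mutual informations between the key and the $L$ replies sum to at most $n$. Pinsker's inequality gives $\mathbb E\,\Delta(Y^k,Y)^2\le n/L$. Hence $\Delta(Y^k,Y)\le\varepsilon/2$ except with probability $\delta/2$.

It remains to sample $Y$. Let $\omega$ consist of all the coins for generation and for $L$ rounds. Divide the rounds before $t$ into $d+1$ batches, some possibly empty. Eve builds circuits $S_0,\ldots,S_{d+1}$, where $S_i$ approximately samples $\omega$ given the first $i$ batches.

The circuit $S_0$ outputs uniform coins. Let $C_i(\rho)$ run Bob with coins $S_{i-1}(\rho)$ on the recorded challenges and output his replies in batch $i$. The circuit $S_i$ applies $\mathrm{Inv}$ to $C_i$ and the observed replies, with error $\gamma=\varepsilon\delta/2^{d+3}$. It then applies $S_{i-1}$ to the result. Since $d$ is constant, all these circuits have polynomial size.

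Let $e_i$ be the expected distance of $S_i$ from the correct conditional distribution. Fix the transcript before batch $i$, which also fixes that batch's challenges. Start with the true joint distribution of $\omega$ and the replies, and make three changes:

1. Draw $\omega$ from $S_{i-1}$.
2. Resample $\omega$ from the replies using $\mathrm{Inv}$.
3. Restore the true distribution of the replies.

On average these cost at most $e_{i-1}$, $\gamma$ and $e_{i-1}$. The first and last joint distributions have the same marginal on replies, so $e_i\le2e_{i-1}+\gamma$. Thus $e_{d+1}\le\varepsilon\delta/4$.

Eve's hypothesis runs Bob through round $t$ with coins from $S_{d+1}$. It is within $\varepsilon/2$ of $Y$ except with probability $\delta/2$. ∎

## 4 Unbounded Adaptivity Can Prevent Impersonation

**Theorem 4.1.** *For every unbounded nondecreasing $\alpha:\mathbb N\to\mathbb N$ there are an oracle and an infinite set $I\subseteq\mathbb N$ such that, relative to the oracle:*

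1. *Circuits are PAC learnable. Hence auxiliary-input one-way functions do not exist.*
2. *There is an efficient, deterministic, stateless Bob with a uniform $n$-bit key, and a public challenger that for $n\in I$ is $\alpha(n)$-adaptive and takes time $n^{\alpha(n)}$ per round. For every PPT Eve and all large $n\in I$, the probability that Eve predicts Bob's reply in a round of her choice is at most $2^{-\sqrt n/2}$.*

Since Bob is deterministic, an $(\varepsilon,\delta)$-learner would predict his reply with probability at least $(1-\varepsilon)(1-\delta)$. So part 2 excludes learning for all constants $\varepsilon,\delta<1$.

**The big picture.** The oracle contains a ladder of hash functions $F_1,\ldots,F_d$, each costlier to invert than the last. Evaluating $F_{j+1}$ on a key requires a password determined by the key's hash under $F_j$. Bob climbs the ladder by announcing each hash and receiving the next password. At the top he can read the labels of a sequence of challenges. Anyone can read a label after seeing a later challenge, but that is too late for Eve.

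The difficulty is to make everything PAC learnable. Examples may contain keys and passwords in a scrambled form that only the target circuit can undo, so the learner needs a gate that extracts them. Targets can call this gate too. It must therefore not let a circuit that holds a few passwords obtain many more. The next lemma reconciles these requirements.

### 4.1 A Useful Lemma

Given a list of sets and a set $A$, call an entry *$b$-early for $A$* if it has exactly $b$ elements outside $A$ and no previous entry is contained in $A$.

**Lemma 4.1.** *Let $Q\ge8$ and $1\le K\le Q$. Let $\mathcal F$ be a family of at most $Q^K$ sets of size $K$, in a universe of size less than $2^Q$. There is a finite list of sets such that:*

- *(a) every member of $\mathcal F$ is in the list;*
- *(b) every entry has size at least $K/2$ and is contained in a member of $\mathcal F$;*
- *(c) for every $A$ with $|A|\le Q$ and every $b\ge1$, at most $Q^{10b}$ entries are $b$-early for $A$.*

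The weighting in the proof is in the spirit of the exponential mechanism [15].

*Proof.* Assume that $\mathcal F$ is nonempty, and put $R=Q^6$. Give each set $Y$ the weight $R^{|Y|}\deg(Y)$, where $\deg(Y)$ counts the members containing $Y$. Draw an infinite sequence of independent sets with probabilities proportional to these weights. Cut it just before the first set of size less than $K/2$. This gives (b).

The sets of size less than $K/2$ have total weight at most $Q^K2^KR^{K/2}$, while each member has weight $R^K$. So a given member is missing from the list with probability at most $(2/Q^2)^K$. Hence (a) fails with probability at most $(2/Q)^K\le1/4$.

Fix $A$ and $b$. For each $Y_0\subseteq A$,
$$\sum_{B\cap A=\emptyset,\ |B|=b}\deg(Y_0\cup B)\le K^b\deg(Y_0).$$
The sets with exactly $b$ elements outside $A$ therefore weigh at most $(KR)^b\le Q^{7b}$ times as much as the subsets of $A$. The probability that $Q^{10b}$ of them are drawn before any subset of $A$ is at most
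$$\Big(1-\frac1{1+Q^{7b}}\Big)^{Q^{10b}}\le e^{-Q^3/2}.$$
There are at most $Q2^{Q^2}$ relevant pairs $(A,b)$, so (c) fails with probability less than $1/2$. ∎

### 4.2 The Oracle

Call the numbers $2^{2^a}$, for $a\in\mathbb N$, *scales*. The oracle has an independently chosen *block* for each $d\ge2$. Block $d$ has a scale $n=n_d$ and parameters
$$\tau_r=n^{2^r},\qquad W=\sqrt n,\qquad g=100d,\qquad \kappa=4g^d,$$
$$w_j=\kappa^{d+1-j}W\quad(1\le j\le d+1),\qquad w_{d+2}=W.$$
Choose $n$ larger than the last $\tau$ of the previous block, and large enough that
$$w_1+\dots+w_d\le n/2,\qquad \tau_d^{12}\le2^W,\qquad 2^{d+1}\le\alpha(n).\tag{1}$$
In particular $10g^d<n$. Let $I=\{n_d:d\ge2\}$.

**Tickets.** Choose the following independently and uniformly:

- for $1\le j\le d$, a function $F_j:\{0,1\}^n\to\{0,1\}^{w_j}$ and a permutation $P_j$ of $\{0,1\}^{w_j}$;
- for each $n$-bit integer $t$, strings $\sigma_t\in\{0,1\}^{\kappa W}$ and $\beta_t\in\{0,1\}^W$.

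The set $N_j$ of *tickets of class $j$* is defined by
$$N_1=\{(k,\text{empty string})\}_k,\qquad N_{j+1}=\{(k,P_j(F_j(k)))\}_k\ \ (1\le j\le d),\qquad N_{d+2}=\{(t,\sigma_t)\}_t .$$
For $j\ge2$, a *candidate* of class $j$ is any pair in $\{0,1\}^n\times\{0,1\}^{\kappa w_j}$.

A ticket of class $j$ has a $w_j$-bit *value*. This is $F_j(k)$ for $j\le d$, the zero string for $j=d+1$, and $\beta_t$ for $j=d+2$. For a set $B$ of candidates, $\|B\|$ is the sum of $w_j$ over its elements, each counted according to its class. Write $\Gamma_r=(F_1,P_1,\ldots,F_r,P_r)$.

**Gates.** Each gate has a minimum query length, which can be met by padding. A query that is too short, or fails the stated condition, is answered by $\bot$.

| Gate | Minimum length | Answer |
|---|---|---|
| $\mathrm{Eval}(j,k,p)$, $j\le d$ | $n$ | $F_j(k)$, if $(k,p)\in N_j$ |
| $\mathrm{Open}(k,p,t,\sigma)$ | $n$ | $\beta_t$, if $(k,p)\in N_{d+1}$ and $(t,\sigma)\in N_{d+2}$ |
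| $\mathrm{Back}(t,\sigma,t',\sigma')$ | $n$ | $\beta_t$, if both pairs are in $N_{d+2}$ and $t<t'$ |
| $\mathrm{Help}$ | $\tau_d$ | any requested $P_j(y)$ or $\sigma_t$ |
| $\mathrm{Dig}_r$, $\mathrm{Vote}_r$, $1\le r\le d$ | $\tau_r$ | defined below |

For every scale $s$ that is not one of $\tau_1,\ldots,\tau_d$ in any block, there is a gate $\mathrm{Fit}_s$ of minimum length $s$. It returns the first oracle circuit of size less than $s$ that agrees with a given labelled sample, if one exists. This is well defined, since such circuits make only queries shorter than $s$. A final gate reports, on input $1^s$, whether $s$ is some block's $n$ or $\tau_r$, and for which $d$ and $r$.

From now on fix a block, and condition on all earlier blocks. Queries shorter than $\tau_d$ to gates outside this block then have fixed answers.

We define the remaining gates by induction on the *rank* $r$, maintaining two properties.

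- **(P1)** The answer of $\mathrm{Vote}_r$ is determined by the query and $\Gamma_r$. A query to $\mathrm{Dig}_r$ names a class $j>r$, and together with $\Gamma_r$ it determines a list of sets of candidates. The answer is the first entry contained in $N_j$, or $\emptyset$ if there is none.
- **(P2)** For every set of at most $2^W$ candidates and every $b\ge1$, at most $2^{g^rw_jb}$ entries of this list are $b$-early.

**Answering from a table.** Fix $r$, and put $s=\tau_r$ and $M=s^4$. Call the classes $j>r$ *hidden*. A *table* is a finite set of candidates of hidden classes, each with a value. It is *true* if they are all tickets and the values are correct.

To *answer a query from a table*, apply the gate's definition with the tickets and values of the hidden classes replaced by those in the table. We do this only for queries shorter than $s$. By (P1) for smaller ranks, it requires only $\Gamma_{r-1}$ and at most one entry of $F_r$. Note that $\Gamma_{r-1}$ determines $N_1,\ldots,N_r$.

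A successful query to Eval, Open or Back *uses* the tickets that it names. A query to Dig uses the tickets in its answer. The definitions give:

- **(P3)** If a true table contains all the hidden tickets that a query uses, then the answer from the table is the real answer.

For Dig, this holds because the first entry contained in $N_j$ remains first when $N_j$ is replaced by a subset that contains that entry.

**The decoder.** The decoder receives examples $\mathbf x=(x_1,\ldots,x_M)$, a table $A$ in which one value of class $d+2$ may be missing, and a string called a *guess*. The first $2s$ bits of the guess specify a circuit $c$ of size less than $s$ and the missing value. The decoder runs $c$ on $x_1,\ldots,x_M$ in order, answering queries from its table.

The rest of the guess is a sequence of items. Each item enlarges the table just before one query, and has three parts.

1. The position of that query, in $W$ bits.
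2. A description of the new candidates. For Eval, Open or Back this part is empty: the new candidates are those of hidden classes that the query names and the table lacks. For a Dig query of hidden class $j$, it is a $W$-bit number $b$ and an index of $g^{r-1}w_jb$ bits. The index selects an entry that is $b$-early for the current table, and the new candidates are its $b$ elements outside the table.
3. Values for the new candidates.

The decoder outputs the $M$ results and the set of candidates it added. It fails on malformed guesses. It needs only $\Gamma_{r-1}$ and at most $Ms$ entries of $F_r$.

**The gates of rank $r$.**

- $\mathrm{Dig}_r(\mathbf x,A,j,1^K)$, for hidden $j$ and $1\le K\le2^W$. Let $\mathcal F$ consist of the $K$-element sets that occur as the set of class-$j$ candidates added by the decoder on some guess shorter than $g^rKw_j/10$. Apply Lemma 4.1 with $Q=2^{g^rw_j/10}$, taking the first suitable list in a fixed order. Return its first entry contained in $N_j$, or $\emptyset$.
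- $\mathrm{Vote}_r(\mathbf x,A,\ell_1,\ldots,\ell_{i-1})$. Consider the guesses shorter than $s^2$ on which the decoder succeeds and its first $i-1$ results are the given labels. Return the majority of their $i$-th results, breaking ties by $0$.

Properties (P1) and (P2) hold at rank $r$. This completes the definition of the oracle.

### 4.3 Every Circuit Can Be Learned

The learner takes the least scale $s$ exceeding the size bound, $1/\varepsilon$ and $1/\delta$. This scale is polynomial in those quantities. The learner draws $M=s^4$ labelled examples.

If $\mathrm{Fit}_s$ exists, the learner calls it. By Occam's razor [3], the error exceeds $1/s$ with probability at most $2^se^{-M/s}\le1/s$. Otherwise $s=\tau_r$ in some block, and the learner uses the following procedure, which ignores the labels.

**The procedure $\mathrm{Collect}(\mathbf x)$.**

1. Start with an empty table $A$.
2. Look for a hidden $j$ and a $K\le Ms^2$ such that $Y=\mathrm{Dig}_r(\mathbf x,A,j,1^K)$ is nonempty. If there are none, return $A$.
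3. Add $Y$ to $A$. Obtain the values in classes up to $d$ from Eval. Obtain those in class $d+2$ from Back, using the ticket of $A$ with the largest $t$. Only that ticket's own value stays missing. Go to Step 2.

The table is always true, apart from the missing value. Each $Y$ is disjoint from the current table.

**Claim 4.1.** *With probability at least $1-2^{-n}$ over the block, for every $r$ and every $\mathbf x$, the table in Collect always satisfies $\|A\|<Ms$.*

*Proof.* Suppose that some run first reaches $\|A\|=z\ge Ms$. We compress the run up to this point.

Write down $\mathbf x$, in $Ms$ bits. By Lemma 4.1(b), each set $Y$ consists of at least half of the $K$ class-$j$ candidates added on some guess shorter than $g^rKw_j/10$. Describe that iteration by:

- $j$, $K$ and the length of the guess, in $3W$ bits;
- the guess, and a $K$-bit mask selecting $Y$;
- the newly obtained values, of which there are at most $|Y|$.

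This takes at most $(g^r/5+6)\|Y\|\le g^r\|Y\|$ bits. The whole description has length at most $(g^d+1)z$.

A fixed replay procedure recovers the table from the description by running the decoder once per iteration. It never calls $\mathrm{Dig}_r$, so it needs only $\Gamma_{r-1}$ and queries to $F_r$. On arbitrary descriptions, restrict it to $Ms$ iterations with $K\le Ms^2$.

Now fix $\Gamma_{r-1}$ and any description, and let $D$ be the set of candidates that the replay produces. Query $F_r$ also on the keys in the class-$(r+1)$ part $D_{r+1}$ of $D$. By (1), the total number of distinct queries is at most $q=2s^{11}\le2^W$. Let $X$ count the queries whose answer repeats an earlier answer.

Condition on $F_r$, which fixes $D$ and $X$. We bound the probability that $D$ consists of tickets. We may assume that first coordinates are distinct within each class, since otherwise this probability is zero.

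- In each class $j\ge r+2$, the candidates are tickets independently, with probability $2^{-\kappa w_j}$ each.
- The keys in $D_{r+1}$ have $u\ge|D_{r+1}|-X$ distinct hashes under $F_r$. The permutation $P_r$ takes the required values on these with probability at most $(2^{w_r}-q)^{-u}\le2^{-w_ru/2}$.

These events are independent across classes, and $w_r=\kappa w_{r+1}$. Therefore
$$\Pr[D\text{ consists of tickets}\mid F_r]\le2^{-\kappa\|D\|/2}\cdot2^{w_rX/2}.$$
Each new query repeats an answer with conditional probability at most $q2^{-w_r}$. Since $w_r\ge\kappa W$,
$$\mathbb E\,2^{w_rX/2}\le\big(1+q2^{-w_r/2}\big)^q\le2 .$$

So a fixed description produces a set of tickets with $\|D\|=z$ with probability at most $2^{1-2g^dz}$. A union bound over descriptions of length at most $(g^d+1)z$ gives at most $2^{-z}$. Summing over $z\ge Ms$ and over $r$ proves the claim. ∎

When Claim 4.1 holds, Collect runs in time $\mathrm{poly}(s)$ on every input. We next show that when it stops, little about the target remains unknown.

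**Claim 4.2.** *Suppose that the conclusion of Claim 4.1 holds, and let $A=\mathrm{Collect}(\mathbf x)$. For every circuit $c$ of size less than $s$, some guess shorter than $s^2$ makes the decoder output $c(x_1),\ldots,c(x_M)$.*

*Proof.* Let $B$ be the set of hidden tickets outside $A$ that the real computations $c(x_1),\ldots,c(x_M)$ use. A query uses at most $s$ tickets, because $K$ is written in unary. So $|B|\le Ms^2$ and $|A\cup B|\le2^W$.

Form a guess from $c$, the correct missing value, and one item for each query that uses a ticket of $B$ for the first time. Give all new tickets their correct values. If the query is to Dig, its real answer is $b$-early for the current table for some $b\ge1$. By (P2) for ranks below $r$, the index is long enough to select it.

By (P3) and induction over the queries, the decoder reproduces the real computations and adds exactly $B$. Every item adds a ticket and every $w_j$ is at least $W$. So the guess has length at most
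$$2s+(g^{r-1}+3)\|B\|.$$

Suppose that $\|B\|\ge2s$. There are at most $d+1$ hidden classes, so some class $j$ contains $K$ tickets of $B$ with $\|B\|\le(d+1)Kw_j$. The guess then has length at most
$$5g^{r-1}(d+1)Kw_j<g^rKw_j/10 .$$
These $K$ tickets thus form a member of the family for $\mathrm{Dig}_r(\mathbf x,A,j,1^K)$. By Lemma 4.1(a), that query has a nonempty answer. This contradicts the termination of Collect.

Hence $\|B\|<2s$, and the guess is shorter than $10g^ds<s^2$. ∎

**The hypothesis.** The learner chooses $i\in[M]$ uniformly. On input $x$, its hypothesis replaces the $i$-th example by $x$ and runs Collect on the resulting sequence. It then calls $\mathrm{Vote}_r$ with the first $i-1$ labels.

When $x$ is a fresh example, the resulting sequence $\mathbf x$ is independent of $i$. Fix $\mathbf x$, which fixes $A$. As $i$ runs from $1$ to $M$, the votes are those of the halving algorithm [14] over fewer than $2^{s^2}$ guesses. By Claim 4.2 one guess is always right, so at most $s^2$ votes are wrong.

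The expected error is therefore at most $s^2/M=1/s^2$. By Markov's inequality, the error exceeds $1/s$ with probability at most $1/s$. So circuits are PAC learnable whenever Claim 4.1 holds in all blocks.

### 4.4 Bob Cannot Be Impersonated

**The protocol.** Bob answers a challenge $(j,p)$ with $\mathrm{Eval}(j,k,p)$, and a challenge $(p,t,\sigma)$ with $\mathrm{Open}(k,p,t,\sigma)$. Anyone who shares $k$ can check his replies efficiently.

For $n=n_d$ the challenger acts as follows. Its behaviour at other lengths is immaterial.

1. In round $1$ it sends $j=1$ and the empty password.
2. In round $j$, for $2\le j\le d$, it sends $(j,P_{j-1}(y_{j-1}))$, where $y_{j-1}$ is Bob's last reply.
3. It sets $p=P_d(y_d)$. In round $d+t$ it sends $(p,t,\sigma_t)$.

Bob's replies are $y_j=F_j(k)$ for $j\le d$, followed by $\beta_1,\beta_2,\ldots$. The challenger is $d$-adaptive. Using Help, it takes time at most $\tau_d^2\le n^{\alpha(n)}$ per round.

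**Claim 4.3.** *Let Eve run in time less than $\tau_d$. Over the choice of the block and the key, the joint distribution of her view and Bob's replies is within $3\cdot2^{-W}$ of an experiment in which every reply is uniform given all that she has seen before it.*

*Proof.* The transcript depends on $k$ only through $y_1,\ldots,y_d$. The map $(F_1,\ldots,F_d)$ is a random function from $n$ bits to at most $n/2$ bits. By the leftover hash lemma [8], we may replace $y_1,\ldots,y_d$ by uniform strings independent of the block. This costs at most $2^{-n/4}\le2^{-W}$.

Next define an ideal experiment. In it, Eve's queries are answered as if $N_{d+1}$ were empty and $N_{d+2}$ held only the tickets announced so far. She cannot reach Help or the gates of rank $d$. By (P1), her ideal view is determined by:

- her coins and $\Gamma_{d-1}$;
- the transcript so far;
- the entries of $F_d$ that she obtains through Eval.

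In particular, Open always fails, and Back returns only strings that Bob has already sent. So in the ideal experiment each reply is uniform given her previous view.

We bound the probability that some ideal answer differs from the real one. Say that a *collision* occurs if two of the strings among $y_d$ and the queried entries of $F_d$ are equal. This has probability at most $\tau_d^22^{-\kappa W}\le2^{-W}$.

Condition on $\Gamma_{d-1}$ and on the ideal view before some query, with no collision so far. Then $P_d$ is uniform apart from at most one known value, at $y_d$. The unqueried entries of $F_d$ and the unannounced $\sigma_t$ are uniform and independent. It follows that:

- Any $b$ distinct candidates of class $d+1$ are all tickets with probability at most $2^{(1-\kappa W)b}$. For queried keys this uses the randomness of $P_d$ at distinct points other than $y_d$. For the remaining keys it uses the randomness of $F_d$.
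- Any $b$ distinct unannounced candidates of class $d+2$ are all tickets with probability at most $2^{-\kappa Wb}$.

An answer of Open or Back differs only if one such candidate, determined by the query, is a ticket. An answer of Dig differs only if the query concerns class $d+1$ or $d+2$, and some entry that is $b$-early for the ideal ticket set consists of tickets. By (P2), in each case the probability is at most
$$\sum_{b\ge1}2^{g^dWb}\,2^{(1-\kappa W)b}\le2^{-2W}.$$
Eve makes at most $2^W$ queries, so these events add at most $2^{-W}$. ∎

*Proof of Theorem 4.1.* A PPT Eve runs in time less than $\tau_d=n_d^{2^d}$ for all large $d$. Every reply has at least $W$ bits. By Claim 4.3, her success probability, averaged over the oracle, is at most $4\cdot2^{-W}$. By Markov's inequality, it exceeds $2^{-W/2}$ with probability at most $4\cdot2^{-W/2}$ over the oracle.

These bounds are summable over $d$, and there are countably many machines. By the Borel–Cantelli lemma, part 2 holds with probability one.

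Claim 4.1 holds in all blocks with probability at least $1-\sum_d2^{-n_d}>0$. In that case Section 4.3 and Fact 2.2 give part 1. Some oracle therefore satisfies both parts. ∎

**Corollary 4.1.** *The oracle of Theorem 4.1 can be chosen so that, although circuits are PAC learnable, no uniform online learner for circuits has both polynomial time per trial and a polynomial mistake bound. This holds even if the learner need only meet its bound with probability $1/2$.*

*Proof.* Fix any $(k,p)\in N_{d+1}$. Let $c(t,\sigma)$ be the first bit of $\mathrm{Open}(k,p,t,\sigma)$, reading $\bot$ as $0$. This circuit has size polynomial in $n$.

Suppose that a learner has the polynomial mistake bound $\mu(n)$ on circuits of this size. Present the examples $(t,\sigma_t)$ in order, for $4\mu(n)+n$ trials. Eve can simulate this run from the transcript. In the ideal experiment of Claim 4.3, the mistakes are independent fair coin tosses. So, averaged over the oracle, the learner meets its bound with probability at most $3\cdot2^{-W}+2^{-\Omega(n)}$.

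Markov's inequality and the Borel–Cantelli lemma now exclude all such learners with probability one. ∎
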